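# Sharp limits on the approximate probabilistic verification of hybrid systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gyori, Liu, Paul, Ramanathan and Thiagarajan verify a hybrid automaton by simulating it with switching times drawn uniformly from the times at which a guard is enabled. Their analysis assumes exact flows and infinitely many guard probes per step. We determine the cost of removing these assumptions. We consider automata without resets, with open rectangular guards, a uniformly distributed initial state in a box, and $C^1$ vector fields that are bounded and have bounded derivatives. We show that errors of size $\varepsilon$ change the law of a $K$-step trace by at most $\varepsilon(C\log(1/\varepsilon))^K$, with no transversality assumption. Hence accuracy $K^{-(1+o(1))K}$ and $K^{(1+o(1))K}$ probes per step suffice. We construct a single smooth automaton with three variables for which both are necessary, including the constant $1$ in the exponent. A one-variable automaton shows that the power of the logarithm is optimal for every $K$. Finally, we give a planar affine automaton that violates a specification with positive probability below $2^{-2^K}$. This doubly exponential rate is the worst possible for nilpotent affine dynamics with rational coefficients and specifications over modes.

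## 1 Introduction

Gyori et al. [1] turn a hybrid automaton into a stochastic process. In each unit of time, a transition and a switching time are chosen uniformly among the enabled pairs. They show that the automaton meets a bounded linear-time temporal logic (BLTL) specification over its modes iff the specification holds with probability $1$. They then test the latter statement by simulation. The number of runs depends only on an indifference parameter $\delta$ and an error bound $\alpha$, and not on the horizon $K$.

This guarantee concerns an ideal simulator. An actual one solves the differential equations approximately, and it finds the enabled times by probing $J$ random time points. In [1] the sampler is analyzed only as $J\to\infty$, and the choice $J=10$ is supported by an experiment. We ask how accurate the simulation must be, and how large $J$ must be, for the guarantee to survive.

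It is not evident that any bound exists. The transition probabilities are normalized by the length of the enabled window, which can be arbitrarily small. They are discontinuous in the state, and trajectories may graze a guard or cut its corners. We obtain the following answers, the first two for bounded $C^1$ vector fields with bounded derivatives.

- Errors of size $\varepsilon$ change every $K$-step probability by at most $\varepsilon(C\log(1/\varepsilon))^K$ (Theorem 1). For each fixed $K$, the order $\varepsilon\log^K(1/\varepsilon)$ is attained by a one-variable automaton with constant rates (Theorem 4).
- In the worst case, $(1+o(1))K\log_2K$ binary digits of accuracy are necessary and sufficient. So are $K^{(1+o(1))K}$ probes per step for the sampler of [1] (Theorems 2 and 3). The upper bound on the leading term does not depend on the dimension or the Lipschitz constants.
- Even with a perfect simulator, detecting every violation can require on the order of $2^{2^K}$ runs or more, for a fixed planar affine automaton. For nilpotent affine dynamics with rational coefficients and specifications over modes, doubly exponentially many runs suffice (Theorem 5).

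The factor $\log K$ in the second result is caused by the random switching. With the switching times held fixed, errors grow only like $e^{O(K)}$. But a uniform choice from a suitably shaped window can move the state closer to a guard boundary by a factor $k^{1-o(1)}$ at step $k$, and these factors multiply.

### 1.1 Related work

Error bounds for stochastic hybrid systems commonly assume Lipschitz transition kernels [2], which we do not have. Fu [6] proves Lipschitz continuity for continuous-time Markov chains observed by timed automata, where the delay distributions do not depend on the guards. Burden et al. [5] prove convergence rates for simulations of orbitally stable executions. Soudjani et al. [12] study statistical model checking with inexact simulation of switching diffusions. Their general cost bounds take the decay rate of the bias as a hypothesis. Shmarov and Zuliani [11] compute arbitrarily tight probability enclosures when the randomness lies in the initial parameters. Liu et al. [10] bound the number of samples needed to approximate the reachable set of a flow. We know of no earlier error bound for the semantics of [1].

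Delays drawn from the enabled times also occur in stochastic timed automata [4], where shrinking windows are a known obstacle to the analysis of infinite runs. Our upper bound tracks the variation of a density, an idea that goes back to Lasota and Yorke [9] and was used for perturbation bounds by Keller [8]. Our last example realizes repeated squaring, a classical source of doubly exponential bounds (see, e.g., [7]).

## 2 Hybrid automata

We use the model of [1]. Throughout, $|\cdot|$ is the maximum norm on $\mathbb R^n$ and $\log$ is the natural logarithm.

A hybrid automaton $H$ has finitely many modes, an initial mode, a $C^1$ vector field $F_q$ for each mode $q$, and a non-empty bounded open box INIT of initial states. It has finitely many edges $e=(q,g_e,q')$, at most $m$ of which leave any mode. Each guard $g_e$ is written as a finite union of *non-empty* open boxes, whose endpoints are rational or infinite. There are no resets.

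We call $H$ *regular* if there are $B,L\ge1$ such that every $F_q$ is $L$-Lipschitz and satisfies $|F_q|\le B$. A model confined to a bounded region becomes regular once its fields are cut off outside that region.

The *depth* of a point $y$ in a box $b=\prod_i(a_i^-,a_i^+)$ is
$$D_b(y)=\min\{1,\ y_i-a_i^-,\ a_i^+-y_i : 1\le i\le n\}.$$
Let $D_e$ be the maximum of $D_b$ over the boxes of $g_e$. These functions are $1$-Lipschitz, and $g_e=\{D_e>0\}$.

### 2.1 Trajectories

Let $\Phi_{q,t}$ be the flow of $F_q$. For $r\in\mathbb R$ put
$$S_q^r(v)=\{(e,t): e\text{ leaves }q,\ 0<t<1,\ D_e(\Phi_{q,t}v)>r\}.$$
We measure such sets by $\mu$, the product of counting measure and Lebesgue measure. A step from $(q,v)$ selects $(e,t)\in S_q^0(v)$ and passes through the *switching point* $\Phi_{q,t}v$. It ends in the target $q'$ of $e$, with state
$$\Psi_{e,t}(v)=\Phi_{q',1-t}(\Phi_{q,t}v).$$
A trajectory is a sequence of steps starting in the initial mode and in INIT.

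The *exact process* draws $v_0$ uniformly from INIT and each $(e,t)$ uniformly from $S_q^0(v)$. It stops if that set is empty. Its *trace* records, at times $0,\dots,K$ or until it stops, the mode and the truth values of a fixed finite set of propositions $x_i<c$ or $x_i>c$. For a BLTL formula $\psi$ of horizon $K$, we write $\Pr_H(\psi)$ for the probability that the trace has full length and satisfies $\psi$.

The exact process is the limit of Algorithm 1 of [1] as $J\to\infty$. The update rule (3) of [1] does not reweight the state distribution by the probability of the chosen edge, so products along the Markov chain defined there can differ from this law. All our statements concern the law that the algorithm samples.

## 3 Inexact simulation

**Definition 1.** Let $0<\varepsilon\le1/3$. An *$\varepsilon$-simulator* of $H$ draws $v_0$ uniformly from INIT and starts in the initial mode from a state within $\varepsilon$ of $v_0$. Whenever it is in $(q,\tilde v)$, the following hold conditionally on its whole past.

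1. It chooses a pair $(e,t)$ or stops. On $S_q^{\varepsilon}(\tilde v)$, its choice has $\mu$-density at least $1/(\mu(S_q^{-\varepsilon}(\tilde v))+\varepsilon)$.
2. It stops if $S_q^{-\varepsilon}(\tilde v)$ is empty.
3. After choosing $(e,t)$, it moves to the target of $e$ and to a state within $\varepsilon$ of $\Psi_{e,t}(\tilde v)$.

Its trace is evaluated on its own states.

The errors may be adaptive and adversarial. The exact process of $H$ is an $\varepsilon$-simulator. So is the exact process of any automaton obtained by moving the guard constants of $H$ by at most $\varepsilon$.

Algorithm 1 of [1], which we call the *$J$-probe sampler*, draws $J$ independent uniform times in each step. It then chooses uniformly among the pairs of an edge and a drawn time at which that edge is found to be enabled. The algorithm is undefined if there is no such pair, and we let it stop in that case.

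**Lemma 1.** *If $J\ge m/\varepsilon$ and the states within each step are computed with error at most $\varepsilon$, then the $J$-probe sampler is an $\varepsilon$-simulator.*

*Proof.* A probed pair is found to be enabled if it lies in $S_q^\varepsilon(\tilde v)$, and only if it lies in $S_q^{-\varepsilon}(\tilde v)$. Only condition 1 needs an argument. Let $\nu(t)\le m$ count the edges $e$ with $(e,t)\in S_q^{-\varepsilon}(\tilde v)$. By symmetry of the probes and Jensen's inequality, the density at a pair of $S_q^\varepsilon(\tilde v)$ is at least
$$J\,\mathbb E\frac1{m+\nu(t_2)+\dots+\nu(t_J)}\ \ge\ \frac{J}{m+J\mu(S_q^{-\varepsilon}(\tilde v))}.\qquad\square$$

## 4 Relating the exact and inexact behaviors

In this section $H$ is regular. The letter $C$ denotes constants that depend only on $n$, $B$, $L$, INIT, the numbers of edges, boxes and propositions, and a positive lower bound on $\max D_b$ for the guard boxes $b$. For a Lipschitz function $u$ with compact support, put $\|u\|=\|u\|_1+\|\nabla u\|_1$.

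We shall build one Lipschitz kernel that lies below the kernel of every simulator. We then show that it loses little mass and increases $\|\cdot\|$ by only a logarithmic factor.

Let $\rho>0$ and write $[x]=\min(1,\max(0,x))$. Define three ramps
$$\varphi^-(d)=\Big[\frac{d-\rho}{\rho}\Big],\qquad \varphi^0(d)=\Big[\frac{d+3\rho}{5\rho}\Big],\qquad \varphi^+(d)=\Big[\frac{d+3\rho}{\rho}\Big].$$
They agree outside the *band* $(-3\rho,2\rho)$, and $\varphi^+$ is the largest. For a mode $q$ and a guard box $b$, let $A_b(v)$ be the measure of the set of $t\in(0,1)$ for which $D_b(\Phi_{q,t}v)$ lies in the band. Let
$$G_b(v)=\int_0^1\varphi^0(D_b(\Phi_{q,t}v))\,dt .$$

**Lemma 2.** *There is a constant $\rho_0\in(0,1/6]$ such that, for $\rho\le\rho_0$ and every compactly supported Lipschitz function $u\ge0$,*
$$\int u\,\frac{A_b}{G_b+\rho}\,dv\ \le\ C\rho\log(1/\rho)\,\|u\|.$$

*Proof.* Choose a point $o$ of maximal depth $r=D_b(o)>0$, and require $\rho_0\le r/6$. Choose $\tau>0$ with $B\tau\le r/2$ and $e^{L\tau}\le3/2$. Split $(0,1)$ into $\lceil1/\tau\rceil$ intervals $I$ of length at most $\tau$, and let $A_I,G_I$ be the contributions of $I$ to $A_b,G_b$. Since $G_b\ge G_I$, it suffices to prove the bound for each $A_I/(G_I+\rho)$.

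The substitution $y=\Phi_{q,\inf I}v$ changes integrals and $\|u\|$ by bounded factors. We may therefore assume $I\subseteq(0,\tau)$. For $t\in I$, the map $\Phi_{q,t}-\mathrm{id}$ is then bounded by $r/2$ and, by Gronwall's inequality, is $\frac12$-Lipschitz.

Cover $\mathbb R^n$ by the orthants
$$O_\omega=\{y:\omega_i(y_i-o_i)\le0\text{ for all }i\},\qquad\omega\in\{-1,1\}^n.$$
Fix $\omega$. In coordinate $i$, call the lower face of $b$ *near* if $\omega_i=1$, and the upper face *near* if $\omega_i=-1$. Consider the half-line in which a line $y+s\omega$ meets $O_\omega$, and put $f_t(s)=D_b(\Phi_{q,t}(y+s\omega))$.

In the minimum defining $f_t(s)$, every term not belonging to a near face is at least $r/2>2\rho$. Every finite term belonging to a near face increases in $s$ with slope at least $1/2$. Hence $\varphi^0(f_t(s))$ is non-decreasing in $s$. Its derivative is at least $1/(10\rho)$ at almost every $s$ for which $f_t(s)$ lies in the band. Integrating over $t\in I$ gives
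$$\frac{d}{ds}G_I\ \ge\ \frac{A_I}{10\rho}$$
almost everywhere on the half-line. As $0\le G_I\le1$,
$$\int\frac{A_I}{G_I+\rho}\,ds\ \le\ 10\rho\log\frac{1+\rho}{\rho}.$$
The maximum of $u$ on the line is at most the integral of $|du/ds|$ over the line. Multiply these two bounds, integrate over all lines parallel to $\omega$, and sum over $\omega$. $\square$

For a mode $q$ and the edges $e$ leaving it, define
$$Z^\pm(v)=\int\varphi^\pm(D_e(\Phi_{q,t}v))\,d\mu(e,t),\qquad \kappa_{e,t}(v)=\frac{\varphi^-(D_e(\Phi_{q,t}v))}{Z^+(v)+\rho}.$$
Each $\kappa_{e,t}$ is Lipschitz, and $\int\kappa_{e,t}(v)\,d\mu\le1$. Define the *loss* $\ell_q(v)$ to be $0$ if $S_q^{-\rho}(v)=\emptyset$, and $1-\int\kappa_{e,t}(v)\,d\mu$ otherwise.

**Lemma 3.** *For $\rho$ and $u$ as in Lemma 2:*

1. $\int u\,\ell_q\,dv\le C\rho\log(1/\rho)\,\|u\|$.
2. $\int\|u\,\kappa_{e,t}\|\,d\mu(e,t)\le C\log(1/\rho)\,\|u\|$.

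*Proof.* Put $A=\sum_bA_b$ and $W=\sum_bA_b/(G_b+\rho)$, summing over all boxes of all edges leaving $q$. Since $G_b\le Z^+$, we have $A/(Z^++\rho)\le W$. If $D_e$ lies in the band, then so does $D_b$ for some box of $g_e$. Consequently $Z^+-Z^-\le A$.

For the first part, suppose that $D_e(\Phi_{q,t}v)>-\rho$ for some $e$ and $t$. This depth is a $B$-Lipschitz function of $t$. If it is at least $\rho$ for all $t$, then $Z^+\ge1$. Otherwise it takes a value in $(-\rho,\rho)$, and then $A\ge\rho/B$. In both cases
$$\ell_q=\frac{Z^+-Z^-+\rho}{Z^++\rho}\le\rho+(1+B)W,$$
and Lemma 2 applies.

For the second part, recall that the gradient of a Lipschitz function vanishes almost everywhere on each level set. So the gradient of $\varphi^\pm(D_e(\Phi_{q,t}v))$ vanishes almost everywhere that the depth is outside the band. It is at most $C/\rho$ elsewhere. The quotient rule gives, for almost every $v$,
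$$\int|\nabla\kappa_{e,t}|\,d\mu\le\frac C\rho\cdot\frac{A}{Z^++\rho}\Big(1+\frac{Z^-}{Z^++\rho}\Big)\le\frac{2C}{\rho}W.$$
Now use the product rule, the bound $\int\kappa_{e,t}\,d\mu\le1$, and Lemma 2. $\square$

### 4.1 The correspondence result

**Theorem 1.** *For every regular $H$ there is a constant $C$ with the following property. For all $K\ge1$ and $0<\varepsilon\le1/3$, the total variation distance between the $K$-step traces of the exact process and of any $\varepsilon$-simulator is at most*
$$\varepsilon\,\big(C\log(1/\varepsilon)\big)^K.$$

*Proof.* Put $\rho=(K+1)e^{LK}\varepsilon$, so that $\varepsilon\le\rho\le(2e^L)^K\varepsilon$. If $\rho>\rho_0$, the claimed bound exceeds $1$ once $C\ge2e^L/\rho_0$. So assume $\rho\le\rho_0$, and put $\lambda=\log(1/\rho)\ge1$.

*A common lower bound.* A *history* $\sigma=(e_1,t_1)\dots(e_k,t_k)$ is a sequence of choices whose edges form a path from the initial mode. We write $d\sigma$ for the product of $k$ copies of $\mu$. Given $v_0$, put $v_j=\Psi_{e_j,t_j}(v_{j-1})$, and let $\Psi_\sigma$ be the diffeomorphism $v_0\mapsto v_k$.

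By induction, a simulator with this initial draw and history holds a state $\tilde v_k$ with $|\tilde v_k-v_k|\le(k+1)e^{Lk}\varepsilon$. For $k<K$, in the current mode $q$, it follows that
$$S_q^\rho(v_k)\subseteq S_q^\varepsilon(\tilde v_k),\qquad S_q^{-\varepsilon}(\tilde v_k)\subseteq S_q^{-\rho}(v_k).$$
The function $(e,t)\mapsto\kappa_{e,t}(v_k)$ vanishes outside $S_q^\rho(v_k)$, and $Z^+(v_k)\ge\mu(S_q^{-\rho}(v_k))$. So the simulator's next choice has density at least $\kappa_{e,t}(v_k)$. Moreover, the simulator must stop if $S_q^{-\rho}(v_k)=\emptyset$.

Define
$$u_0=\frac{\varphi^-(D_{\rm INIT})}{\operatorname{vol}({\rm INIT})},\qquad w_\sigma(v_0)=u_0(v_0)\prod_{j=1}^k\kappa_{e_j,t_j}(v_{j-1}).$$
The function $u_0$ lies below the uniform density and differs from it only on a set of volume at most $C\rho$. Hence $\int u_0\ge1-C\rho$ and $\|u_0\|\le C$.

Let $\mathcal W$ be the measure $w_\sigma(v_0)\,dv_0\,d\sigma$ on the pairs $(v_0,\sigma)$ for which either $k=K$, or $k<K$ and $S_q^{-\rho}(v_k)=\emptyset$. For every $\varepsilon$-simulator, including the exact process, the joint law of $v_0$ and the completed history dominates $\mathcal W$. By telescoping, the mass missing from $\mathcal W$ is
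$$1-\int u_0\ +\ \sum_{k=0}^{K-1}\int_{|\sigma|=k}\int w_\sigma(v_0)\,\ell_q(v_k)\,dv_0\,d\sigma.\tag{1}$$

*The missing mass.* Put $u_\sigma=w_\sigma\circ\Psi_\sigma^{-1}$ and $V_k=\int_{|\sigma|=k}\|u_\sigma\|\,d\sigma$. We do not include a Jacobian in $u_\sigma$, because for $C^1$ fields it need not be differentiable. We have
$$u_{\sigma(e,t)}=(u_\sigma\kappa_{e,t})\circ\Psi_{e,t}^{-1},$$
and both $\Psi_{e,t}$ and its inverse are $e^L$-Lipschitz. The second part of Lemma 3 gives $V_{k+1}\le C\lambda V_k$. Hence $V_k\le C(C\lambda)^k$.

The Jacobian of $\Psi_\sigma^{-1}$ is at most $e^{nLk}$. By the first part of Lemma 3, the $k$th summand of (1) is therefore at most $e^{nLk}C\rho\lambda V_k$. After enlarging $C$, the quantity (1) is at most $\rho(C\lambda)^K$.

*The propositions.* The integral of $u_\sigma$ over a slab $|x_i-c|\le\rho$ is at most $2\rho\|\partial_iu_\sigma\|_1$. So the pairs for which some $v_k$ is within $\rho$ of the threshold of a proposition have $\mathcal W$-mass at most $C\rho\sum_{k\le K}e^{nLk}V_k$. This too is at most $\rho(C\lambda)^K$ for a larger $C$. On all other pairs, the trace is determined by $(v_0,\sigma)$ and is the same for every simulator.

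The two trace laws thus have a common part of mass at least $1-2\rho(C\lambda)^K$. Since $\rho\le(2e^L)^K\varepsilon$ and $\lambda\le\log(1/\varepsilon)$, the theorem follows. $\square$

## 5 The SMC procedure

The statistical model checking (SMC) procedure of [1] generates $N=\lceil\log\alpha/\log(1-\delta)\rceil$ independent runs and accepts iff all of them satisfy $\psi$. A false negative is a rejection when $\Pr_H(\psi)=1$. A false positive is an acceptance when $\Pr_H(\psi)<1-\delta$. With the exact process, these have probability $0$ and at most $\alpha$, respectively.

**Theorem 2.** *Fix $\alpha,\delta,\gamma\in(0,1)$.*

1. *Let $H$ be regular and $\varepsilon=K^{-(1+\gamma)K}$. With any $\varepsilon$-simulator, the false negative probability is $o(1)$ and the false positive probability is at most $\alpha+o(1)$ as $K\to\infty$, uniformly over specifications of horizon $K$. This applies to the $J$-probe sampler with accuracy $\varepsilon$ and $J=\lceil mK^{(1+\gamma)K}\rceil$.*
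2. *There is a regular $H$ such that, for all large $K$, there are a specification $\psi_K$ of horizon $K$ and an automaton $H_K$, differing from $H$ in one guard constant, with*
$$\Pr\nolimits_H(\psi_K)=1,\qquad\Pr\nolimits_{H_K}(\psi_K)<1-\delta.$$
*The exact process of either automaton is a $K^{-(1-\gamma)K}$-simulator of the other. Furthermore, if $J\le K^{(1-\gamma)K}$, the $J$-probe sampler fails to complete a run of $H$ with probability greater than $\delta$, even in exact arithmetic.*

*Proof.* By Theorem 1, inexact simulation changes the acceptance probability by at most
$$N\varepsilon\big(C\log(1/\varepsilon)\big)^K=N\Big(\frac{C(1+\gamma)\log K}{K^\gamma}\Big)^K,$$
which tends to $0$. The second part follows from Theorem 3 below with $\eta=(1-\delta)/2$. $\square$

The lower bound on accuracy does not depend on the choice of test. A single process is an admissible simulator of both automata, so no number of its runs can tell them apart.

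## 6 Case studies

We now construct the three extremal automata.

### 6.1 A smooth automaton that needs $K\log K$ digits

**Theorem 3.** *For every $\eta\in(0,1)$ there is a regular automaton $H$ with three variables and three modes, whose fields are $C^\infty$ with every derivative bounded. There are also rationals $\varepsilon_K$ with $\log(1/\varepsilon_K)\sim K\log K$, such that the following hold for $\psi_K=\mathbf G^{\le K}\neg\mathit{fail}$ and all large $K$.*

1. *No trajectory of $H$ gets stuck, and every trajectory satisfies $\psi_K$.*
2. *Changing one guard constant from $0$ to $\varepsilon_K$ gives an automaton $H_K$ with $\Pr_{H_K}(\psi_K)\le\eta+1/K$.*
3. *If $J\le1/\varepsilon_K$, the $J$-probe sampler in exact arithmetic completes $K$ steps of $H$ with probability at most $\eta+1/K$.*

*Proof.* The variables are $x$, $z$ and a clock $\theta$ with $\dot\theta=1$. The initial mode is $q_+$, and
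$${\rm INIT}=(0,1)\times(2,3)\times(-0.1,0.1).$$
The edges are as follows.

| Edge | Guard |
|---|---|
| $q_+\to q_-$ | $x<0\wedge z>1$ |
| $q_-\to q_+$ | $x>0$ |
| $q_+\to q_+$ | $x>0\wedge z<0$ |
| $q_+\to\mathit{fail}$ | $x<0\wedge0<z<1$ |
| $\mathit{fail}\to\mathit{fail}$ | true |

In $H_K$, the condition $x<0$ on the edge to *fail* becomes $x<\varepsilon_K$.

During step $k$ the clock passes through all of $I_k=[k-0.9,k-0.1]$ and meets no other $I_{k'}$. We prescribe $\dot x$ and $\dot z$ on each $I_k$. They are zero wherever nothing is prescribed. Step $k$ is a *test* if $k$ is a perfect square, and a *squeeze* otherwise. We number the squeezes $j=1,2,\dots$. The test at step $i^2$ is preceded by $i^2-i$ squeezes, an even number.

*The pulses.* Set
$$d_j=2+\Big\lfloor\frac{j}{\log^2(j+1)}\Big\rfloor,\qquad c_j=\log\frac{2j^2}{\eta},\qquad\Lambda_j=c_jd_j,$$
$$R_j=2^{1-j},\qquad r_j=\frac1{d_1\cdots d_{j-1}}\le R_j.$$
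Fix a smooth non-decreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi'\le2$. With $\zeta(s)=\log\frac1{10|s|}$, define
$$P_j(s)=r_j\,\chi\big(\zeta(s)/\Lambda_j\big)+(R_j-r_j)\,\chi\big(\zeta(s)-2\Lambda_j\big),\qquad P_j(0)=R_j.$$
This function is even, non-increasing in $|s|$, and zero for $|s|\ge0.1$. It is constant for $|s|\le e^{-2\Lambda_j-1}/10$. Thus it is smooth, and its $p$th derivative is at most $C_pR_je^{p(2\Lambda_j+1)}$ in absolute value. Since $\Lambda_j=o(j)$, this is bounded in $j$ for each $p$.

*The squeezes.* Suppose step $k$ is squeeze $j$, and put $s=\theta-(k-0.7)$. If $j$ is odd, let $\dot x=-P_j'(s)$ in $q_+$. If $j$ is even, let $\dot x=P_j'(s)$ in $q_-$. In the other mode, $x$ is constant during the pulse. Later, for $\theta\in(k-0.4,k-0.2)$, both modes have $\dot x=-\beta(\theta-k)x$. Here $\beta$ is a fixed smooth bump supported in $(-0.4,-0.2)$ with integral $\log2$, so this phase halves $x$.

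We claim that before squeeze $j$ we have $0<|x|<R_j$ and $2<z<3$, with mode $q_+$ and $x>0$ if $j$ is odd, and mode $q_-$ and $x<0$ if $j$ is even. This holds initially, and we shall see that tests preserve the mode, $x$ and $z$.

Assume the claim before squeeze $j$, and let $a$ be the value of $|x|$ at that moment. The only edge that becomes enabled is the one to the opposite mode. It is enabled precisely when $P_j(s)>a$. This is a non-empty interval $(-s_*,s_*)$ with $P_j(s_*)=a$. Switching at $s$ changes the sign of $x$ and ends the step with
$$|x|=\tfrac12\big(P_j(s)-P_j(s_*)\big)\in(0,R_{j+1}).\tag{2}$$
This proves the claim.

Now suppose in addition that $a<r_j$. Then $\zeta(s_*)<\Lambda_j$. Since $s$ is uniform on $(-s_*,s_*)$, the variable $E=\zeta(s)-\zeta(s_*)$ is exponential with mean $1$. If $E<c_j$, then $\zeta(s)<2\Lambda_j$, so the second term of $P_j$ vanishes at both $s$ and $s_*$. In that case (2) gives
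$$|x|\le r_jE/\Lambda_j<r_j/d_j=r_{j+1}.$$
Initially $|x|<r_1=1$, and $\sum_je^{-c_j}<\eta$. Hence
$$\Pr\big[\,|x|<r_{j+1}\text{ after squeeze }j,\text{ for every }j\,\big]\ge1-\eta.\tag{3}$$

*The tests.* In a test, $q_+$ and $q_-$ have the same field. It acts in three successive parts of $I_k$, by fixed smooth profiles translated by $k$.

- First, $\dot x$ is $z$ times a non-negative bump of integral $1$. This adds $z$ to $x$.
- Next, $\dot x=\dot z=-M'(\theta-k)$. Here $M$ rises from $0$ to $5$ and falls back to $0$, and $|M'|$ equals a constant $V\ge2$ whenever $1\le M\le4$.
- Finally, $\dot x$ is $-z$ times a non-negative bump of integral $1$. This restores $x$.

A test starts in $q_+$ with $x=a\in(0,1)$. During the first and last parts, $x>0$ and $z>2$, so no edge is enabled. During the middle part, $x=a+z$. In $H$, only the self-loop is then enabled, namely while $-a<z<0$. Its window has total length $2a/V\le a$. Taking it leaves the mode, $x$ and $z$ unchanged at the end of the step. This proves the first assertion.

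All the flows just described remain in $|x|,|z|\le5$. Multiply $\dot x$ and $\dot z$ by a smooth compactly supported function of $(x,z)$ that equals $1$ on this square. The fields and all their derivatives are then bounded.

*The bounds.* Let $i=\lfloor\sqrt K\rfloor$, $r=r_{i^2-i+1}$ and $\varepsilon_K=Kr$. Since $\log d_j\sim\log j$ and $i^2-i\sim K$, we have $\log(1/\varepsilon_K)\sim K\log K$. In particular $\varepsilon_K<1$ for large $K$. By (3), the test at step $i^2\le K$ starts with $a<r$ with probability at least $1-\eta$.

In $H_K$, the edge to *fail* is enabled only during tests, while $0<z<\varepsilon_K-a$. The self-loop is therefore taken with probability $\min(1,a/\varepsilon_K)$. Thus $H_K$ behaves like $H$, except that it may be killed at the tests. Counting only the test at step $i^2$,
$$\Pr\nolimits_{H_K}(\psi_K)\le\mathbb E_H\min(1,a/\varepsilon_K)\le\eta+1/K.$$

In each step of $H$ exactly one edge becomes enabled. Given that some probe hits its window, the sampler chooses a uniform time in that window. So the sampler's law on runs that have not stopped is dominated by the exact law. If $a<r$ at step $i^2$, some probe hits with probability at most $Jr\le1/K$. This proves the third assertion. $\square$

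Drawing further probes after a miss does not avoid the cost. The same argument shows that, with probability at least $1-\eta-1/K$, a single step then uses more than $1/\varepsilon_K$ probes.

### 6.2 A tank that attains every logarithm

**Theorem 4.** *There is an automaton $H$ with one variable, three modes and rates in $\{-1,0,1\}$, whose exact process almost surely never stops, with the following property. For each rational $\varepsilon\in(0,1/3]$, moving two guard constants by $\varepsilon$ gives an automaton $H'$ such that, for all $K\ge1$ and $\psi_K=\mathbf G^{\le K}\neg\mathit{off}$,*
$$\Pr\nolimits_{H'}(\psi_K)-\Pr\nolimits_H(\psi_K)\ \ge\ \frac{\varepsilon\log^K(1/\varepsilon)}{4^K\,K!}.$$

*Proof.* The modes are *down* with $\dot x=-1$, *up* with $\dot x=1$, and *off* with $\dot x=0$ and an always enabled self-loop. We start in *down*, with ${\rm INIT}=(0,1)$. The other edges are as follows.

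| Edge | Guard in $H$ | Guard in $H'$ |
|---|---|---|
| *down* $\to$ *up* | $x>0$ | $x>0$ |
| *up* $\to$ *down* | $x<1$ | $x<1$ |
| *down* $\to$ *off* | $x>0\vee x<-1$ | $x>\varepsilon\vee x<-1$ |
| *up* $\to$ *off* | $x<1\vee x>2$ | $x<1-\varepsilon\vee x>2$ |

At integer times put $h=x$ in *down* and $h=1-x$ in *up*. If $-1<h<0$, only the edge to *off* becomes enabled. The value $h=0$ has probability $0$.

If $0<h<1$, the edge to the opposite mode is enabled for $t\in(0,h)$. It leads to $h'=2t-h$, which is uniform on $(-h,h)$. In $H$ this edge is taken with probability $1/2$. In $H'$ it is taken with probability
$$p(h)=\frac{h}{h+\max(h-\varepsilon,0)}\ge\frac12,$$
and $p(h)-\frac12\ge\frac{\varepsilon}{4h}$ when $h>\varepsilon$.

Let $h_0$ be uniform on $(0,1)$ and $h_k=h_{k-1}U_k$, with independent $U_k$ uniform on $(-1,1)$. The event that $h_0,\dots,h_{K-1}$ are all positive has probability $2^{1-K}$. The probability $\Pr_{H'}(\psi_K)$ is the integral of $\prod_{k<K}p(h_k)$ over this event, and $\Pr_H(\psi_K)$ is the integral of $2^{-K}$ over it.

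Conditionally on the event, $h_{K-1}$ is a product of $K$ independent uniform variables on $(0,1)$. Its density is $\log^{K-1}(1/h)/(K-1)!$. Bounding the first $K-1$ factors $p(h_k)$ below by $1/2$, we find that the difference is at least
$$4^{1-K}\int_\varepsilon^1\frac{\varepsilon}{4h}\cdot\frac{\log^{K-1}(1/h)}{(K-1)!}\,dh=\frac{\varepsilon\log^K(1/\varepsilon)}{4^K\,K!}.\qquad\square$$

### 6.3 A planar automaton with very rare violations

Since every violation of a specification over modes has positive probability [1], one might try to detect all violations by decreasing $\delta$. Call an automaton *nilpotent* if each field has the form $F_q(v)=T_qv+b_q$, with rational entries and a nilpotent matrix $T_q$. We do not assume regularity here.

**Theorem 5.**

1. *There is a nilpotent automaton with two variables and three modes, none of whose trajectories gets stuck, that violates $\mathbf F^{\le K}\mathit{safe}$ with probability in $(0,2^{-2^K})$ for every $K\ge1$.*
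2. *For every nilpotent automaton there is a constant $C$ such that, for all $K\ge1$, every mode sequence realized by a $K$-step trajectory has probability at least $2^{-2^{CK}}$.*

*Proof.* For the first part, let $(\dot x,\dot y)=(1,2x)$ in $q_1$ and $(\dot x,\dot y)=(-1,2x-2)$ in $q_2$. The field of *safe* is zero, and every mode has an always enabled edge to *safe*. The edge $q_1\to q_2$ has guard $x>1\wedge y<1$. The edge $q_2\to q_1$ has guard $x<0\wedge y>0$. We start in $q_1$, with ${\rm INIT}=(\frac12,\frac35)\times(0,\frac14)$.

Use the coordinates $(X,Y)=(x,y)$ in $q_1$ and $(X,Y)=(1-x,1-y)$ in $q_2$. In both modes $(\dot X,\dot Y)=(1,2X)$, and the guard to the other mode is $X>1\wedge Y<1$. The quantity $h=X^2-Y$ is constant between switches. Its initial value satisfies $0<h_0<0.36$.

The guard holds exactly when $X=1+\xi$ with $\xi>0$ and $2\xi+\xi^2<h$. Its window is thus empty for $h\le0$ and shorter than $h/2$ otherwise. Immediately after a switch, the new coordinates are $X'=-\xi$ and $Y'=h-2\xi-\xi^2>0$. Hence
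$$h'=\xi^2-Y'<h^2/4.$$
A violating trajectory makes $K$ such switches, so $h_0,\dots,h_{K-1}$ are positive and $h_{K-1}<4(0.09)^{2^{K-1}}$. The conditional probability of the last switch is less than
$$h_{K-1}/2<2(0.3)^{2^K}<2^{-2^K}.$$

To obtain a violating trajectory, choose each $\xi_k$ so close to its upper limit that $h_k>0$. The switch in step $k$ takes place at $t_k=1+\xi_k-X_{k-1}$, and the step ends with $X_k=X_{k-1}-2\xi_k$. Since $h_k<0.09\,h_{k-1}$, we have $\sum_k2\xi_k<0.36/0.91<0.4$. Thus $0.1<X_k<0.6$ for all $k$, which gives $0<t_k<1$. All the conditions are strict, so they hold on an open set of initial states and switching times. The violation therefore has positive probability.

For the second part we use the following bound [3]. If an integer polynomial in $k$ variables, of degree at most $d\ge2$ and with coefficients of bit size at most $\tau$, has a real zero, then it has one of norm at most $2^{\tau d^{O(k)}}$.

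Fix the edges of a trajectory realizing the mode sequence, and for each step fix a guard box containing its switching point. The flows of a nilpotent automaton are rational polynomials in time and state. So the trajectories following these choices are described by $O(K)$ equations and strict inequalities in $O(K)$ variables, namely the states, switching times and switching points. The degrees and the bit sizes of the coefficients are bounded.

Introduce one common variable $w$, and replace each inequality $f>0$ by $w^2f=1+s_f^2$ with a new variable $s_f$. Clear denominators and sum the squares of all the equations. The quoted bound yields a trajectory on which every strict inequality holds with margin $\beta\ge2^{-2^{O(K)}}$.

The states and switching points are $e^{O(K)}$-Lipschitz functions of $(v_0,t_1,\dots,t_K)$ on ${\rm INIT}\times(0,1)^K$. Hence a cube of side $\beta e^{-O(K)}$ in these $n+K$ coordinates consists of trajectories with the same edges. The exact process has density at least $m^{-K}/\operatorname{vol}({\rm INIT})$ on this cube, which gives the claim. $\square$

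For the automaton in the first part, $N$ exact runs reveal the violation with probability less than $N2^{-2^K}$. At horizon $K=8$, an even chance of finding it takes more than $2^{255}$ runs.

## 7 Conclusion

For regular automata, the probabilistic semantics of [1] is stable under numerical error, with no condition on how trajectories meet the guards. Its modulus of continuity at a fixed horizon $K$ is of order $\varepsilon\log^K(1/\varepsilon)$ in the worst case. As the horizon grows, the critical accuracy is $K^{-(1+o(1))K}$, and the critical number of uniform probes is its reciprocal. Detecting all violations, rather than those of probability above $\delta$, can be doubly exponentially expensive even for planar affine dynamics.

The upper bound uses the absence of resets and a full-dimensional initial distribution. The automaton of Theorem 3 is smooth but not analytic, and we have not determined whether $O(K)$ digits suffice for polynomial fields on a bounded region. The lower bound on $J$ is specific to uniform probing, and a sampler that locates the enabled windows by root finding may avoid it. The lower bound on accuracy applies to such samplers as well.
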